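# A Short Proof of Asymptotic Optimality for Tensor Product Roadmaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-robot planner dRRT\* of Dobson et al. rests on the theorem that a tensor product of single-robot roadmaps is asymptotically optimal. The original argument imports the proof of a single-robot optimality theorem and then re-times the resulting paths. This note gives a short direct proof that needs neither step. The setting is the original one: configuration spaces $[0,1]^d$ with $d\ge2$, $n$ uniform samples per robot, and total path length measured against the robust optimum. The proof works for every connection radius with $n\,r(n)^d\to\infty$. This condition covers the original radius in all dimensions and is also necessary. Optimality of dRRT\* follows, provided that the planner never stops exploring and that its iteration count tends to infinity before $n$ does.

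## I. Introduction and Prior Work

Robots that share a workspace need motions that are both short and coordinated. For one robot, probabilistic roadmaps (PRMs) [2] approach the optimal cost when their connection radius is large enough [3], [4]. For a team, a roadmap in the composite space quickly becomes too large to build. One remedy is to build a roadmap per robot and work with their tensor product [5], which dRRT searches implicitly [6].

Dobson et al. [1] added rewiring to this search, obtaining dRRT\*, and established optimality guarantees for both the product and the planner (see also [7]). For the product, they extract a path for each robot from the proof of [4, Theorem 4.1], and synchronize these paths using closest-point timestamps. Dayan et al. [8] refine this analysis for finite deterministic sample sets. Huang et al. [9, Proposition 1] give a brief argument with common waypoints and a union bound, but it uses the larger radius of [3] and relies on [3] and [7]. Solovey and Kleinbort [10] brought continuum percolation to the subject. They obtain path lengths within a constant factor of optimal for radii of order $n^{-1/d}$, with a larger radius at the start and target.

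The proof given here has all robots follow one polygon, taking the same number of steps on each leg. They are therefore synchronized from the outset. Each robot avoids gaps in its sample set by drifting sideways, at most one small unit per step. A single estimate on the drift then controls edge lengths, collisions and cost.

The counting argument that produces the drift (Claim 1) is due to Dirr, Dondl, Grimmett, Holroyd and Scheutzow [11], and is reproduced in full. Following a reference path through small occupied cells is standard [3], [4]. The step from the roadmap to the planner follows the idea of [1] and [6]. No result from these papers is assumed.

## II. Problem Setup and Notation

There are $R\ge2$ robots. Robot $i$ has configuration space $\mathbb C_i=[0,1]^d$, where $d\ge2$, and a measurable free space $\mathbb C_i^f\subset\mathbb C_i$. Let $\mathbb C=\prod_i\mathbb C_i$. The composite free space $\mathbb C^f\subset\prod_i\mathbb C_i^f$ consists of the configurations with no robot-obstacle or robot-robot collision, and $\mathbb C^o=\mathbb C\setminus\mathbb C^f$.

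Fix a start $S=(s_1,\dots,s_R)$ and a target $T=(t_1,\dots,t_R)$ in $\mathbb C^f$, leaving aside the trivial case $S=T$. A *trajectory* is a continuous curve $\Sigma=(\sigma_1,\dots,\sigma_R)$ in $\mathbb C^f$ from $S$ to $T$. Its cost $|\Sigma|$ is the sum of the lengths of the $\sigma_i$.

Norms are Euclidean, and $\zeta_d$ is the volume of the unit ball in $\mathbb R^d$. An event holds *a.a.s.* if its probability tends to $1$ as $n\to\infty$.

## III. Methods for Composite Space Planning

The roadmap $\mathbb G_i$ has as vertices $s_i$, $t_i$, and $n$ independent uniform samples from $\mathbb C_i^f$. Two vertices are adjacent if they are within distance $r(n)$ and the segment between them lies in $\mathbb C_i^f$.

The *tensor product roadmap* $\hat{\mathbb G}$ has as vertices the $R$-tuples of roadmap vertices. Along one of its edges, each robot either stays still or crosses an edge of its own roadmap. Such an edge is executed as a straight segment in $\mathbb C$, and is *valid* if the segment lies in $\mathbb C^f$. Paths in $\hat{\mathbb G}$ use valid edges only.

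The planner dRRT\* [1, Algorithms 1 and 2] grows a tree in $\hat{\mathbb G}$ from $S$. The cost of a tree vertex is that of its tree path. An *exploration* iteration has three steps.

1. Draw a fresh uniform sample $Q^{\rm rand}\in\mathbb C$ and find the nearest tree vertex $V^{\rm near}$.
2. Form $V^{\rm new}$ as follows. Starting from $V^{\rm near}$, each robot takes the edge of its roadmap that makes the smallest angle with the direction to its component of $Q^{\rm rand}$.
3. Among the tree vertices joined to $V^{\rm new}$ by a valid edge, choose the parent that gives it the least cost. Insert $V^{\rm new}$, or rewire it if it is present and its cost drops. Then rewire its neighbors through it wherever this is valid and cheaper.

A *greedy* iteration uses the previous $V^{\rm new}$ in place of $V^{\rm near}$, and $T$ in place of $Q^{\rm rand}$. In both kinds of iteration, no vertex is removed and no cost increases. The output is the best path to $T$ found so far.

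Only one fact about the schedule is needed:

**(E)** If the planner runs forever, it performs infinitely many exploration iterations.

In the prose description of [1], a greedy iteration follows the addition of a promising new vertex. Then (E) holds because $\hat{\mathbb G}$ is finite. The pseudocode also lets a revisited vertex trigger a greedy iteration. Under that reading (E) is an assumption, and the Markov chain argument of [1] needs it as well.

## IV. Analysis

The first subsection constructs a near-optimal path in $\hat{\mathbb G}$. The second shows that dRRT\* eventually does at least as well as that path.

### A. Optimal Convergence of $\hat{\mathbb G}$

**Definition 1.** A trajectory is *robust* if, for some $\delta>0$, it stays at distance at least $\delta$ from $\mathbb C^o$. The *robust optimum* $c^*$ is the infimum of the costs of robust trajectories. It is assumed to be finite.

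**Definition 2.** $\hat{\mathbb G}$ is *asymptotically optimal* (AO) if, for every $\epsilon>0$, it a.a.s. contains a path from $S$ to $T$ of cost at most $(1+\epsilon)c^*$.

**Theorem 1.** *If $n\,r(n)^d\to\infty$, then $\hat{\mathbb G}$ is AO, and the path can be chosen so that every robot moves on every edge. In particular, this holds for any fixed $\eta>0$ when*

$$r(n)\ \ge\ r^*(n)=(1+\eta)\,2\Big(\frac1d\Big)^{1/d}\Big(\frac{\log n}{n}\Big)^{1/d}.$$

**Remark.** The case $r(n)\ge r^*(n)$ is Theorem 1 of [1]. The radius required in [4] has the further factor $(\operatorname{vol}(\mathbb C_i^f)/\zeta_d)^{1/d}$. This factor is below $1$ for $d\le12$, but can exceed $1$ for $d\ge13$. There the theorem of [4] does not always apply to $r^*(n)$. The proof below does not depend on the constant.

To prove the theorem, fix $\epsilon>0$ and a robust trajectory of cost less than $(1+\epsilon)c^*$. By uniform continuity, a fine enough inscribed polygon is also robust, and it is no longer. Robustness and the strict cost bound both survive small displacements of the interior corners within $\mathbb C$. So there is a robust polygonal trajectory $\Pi$, with $|\Pi|<(1+\epsilon)c^*$, such that every robot moves on each of its $L\ge2$ legs.

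Let $\delta$ be as in Definition 1 for $\Pi$. Fix $\theta>0$, smaller than the distance any robot covers on any leg, such that

$$R\theta<\delta\qquad\text{and}\qquad|\Pi|+LR\theta\le(1+\epsilon)c^*.$$

The first inequality gives:

$(*)$ *If each robot is displaced by at most $\theta$, within its cube, from a configuration on $\Pi$, then the result lies in $\mathbb C^f$.*

Every robot will cross every leg in exactly

$$M=\lceil 2\sqrt d/r(n)\rceil$$

steps. The hypothesis of the theorem gives $n/M^d\to\infty$. The following claim supplies the sideways drift, with $k$ counting steps and $j$ measuring the drift.

**Claim 1** (after [11]). *Let a random finite set of sites $(k,j)\in\mathbb Z\times\mathbb Z_{\ge0}$ be blocked. Suppose that, for some $q\le1$ and all $p$, any $p$ given sites are all blocked with probability at most $q^p$. Then there is a random function $f:\mathbb Z\to\mathbb Z_{\ge0}$ such that, for every $k$, the site $(k,f(k))$ is not blocked, $|f(k+1)-f(k)|\le1$, and*

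$$\Pr[f(k)>0]\le\sum_{\ell\ge1}(3\sqrt q)^\ell .$$

*Proof.* Consider walks that start anywhere at height $0$. From $(k,j)$, a walk may step up to $(k,j+1)$ if $(k,j)$ is blocked, and it may step down to $(k\pm1,j-1)$ if $j\ge1$. Let $f(k)$ be the greatest height reachable in column $k$. It is finite because finitely many sites are blocked. By maximality, $(k,f(k))$ is not blocked and $f(k\pm1)\ge f(k)-1$.

If $f(k)>0$, take a shortest walk to $(k,f(k))$, say with $\ell$ steps. It repeats no site and gains height, so it steps up from more than $\ell/2$ distinct blocked sites. A walk from height $0$ that ends in column $k$ is determined by its sequence of steps. Hence there are at most $3^\ell$ candidates, each available with probability at most $q^{\ell/2}$. ∎

From now on, ties between nearest vertices are broken by a fixed order.

**Lemma 1.** *Let robot $i$ move from $a$ to $b$ on a leg of $\Pi$. A.a.s. $\mathbb G_i$ has vertices $v_0,\dots,v_M$, with $v_0$ the vertex nearest to $a$ and $v_M$ the vertex nearest to $b$, whose errors $e_k=v_k-a-\frac kM(b-a)$ satisfy*

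$$\|e_k\|\le\theta,\qquad\|e_{k+1}-e_k\|\le\theta/M. \tag{1}$$

*Proof.* Choose a vector $u$, linearly independent of $b-a$, with $\|u\|\le\theta/2$ and $(a+b+u)/2\in[0,1]^d$. A short vector pointing from $(a+b)/2$ toward any point of the cube off the line $ab$ will do. Choose $0<\rho\le\theta/4$ so that the closed balls of radius $\rho$ around the points of the lattice $\mathbb Z(b-a)+\mathbb Zu$ are disjoint. Neither choice depends on $n$.

For integers $k,j$ with $0\le j\le\min(k,M-k)$, let the *cell* $B_{k,j}$ consist of the points of the cube within $\rho/M$ of

$$z_{k,j}=a+\tfrac kM(b-a)+\tfrac jM u .$$

The cells are disjoint, and they have two further properties.

- Each has volume at least $w=(\rho/(M\sqrt d))^d$. Indeed, $z_{k,j}$ lies in the triangle with corners $a$, $b$, $(a+b+u)/2$, hence in the cube. Shrinking the cube about $z_{k,j}$ by the factor $\rho/(M\sqrt d)$ puts it inside $B_{k,j}$.
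- Each lies in $\mathbb C_i^f$. This follows from $(*)$, since the points of $B_{k,j}$ are within $\|u\|/2+\rho\le\theta$ of $z_{k,0}$.

Block the sites whose cells contain no sample, leaving sites without a cell unblocked. Since $\mathbb C_i^f$ has volume at most $1$, any $p$ given cells are all empty with probability at most $(1-pw)^n\le q^p$, where $q=e^{-nw}\to0$. By Claim 1, a.a.s. $f(0)=f(M)=0$.

In that event $f(k)\le\min(k,M-k)$ for $0\le k\le M$, so the cell $B_{k,f(k)}$ exists and contains a sample. Let $v_k$ be the vertex nearest to $z_{k,f(k)}$. It lies in that cell, so $\|e_k\|\le\theta$ and $e_k$ is within $\rho/M$ of $f(k)u/M$. Therefore $\|e_{k+1}-e_k\|\le(\|u\|+2\rho)/M\le\theta/M$. ∎

*Proof of Theorem 1.* A.a.s. the conclusion of Lemma 1 holds for all $LR$ pairs of a leg and a robot. On each leg, let all robots take their $k$-th steps simultaneously. Consecutive legs join up, since both use the vertices nearest to their common corner. For the same reason the motion starts at $S$ and ends at $T$.

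*Edge lengths.* A step equals $(b-a)/M+(e_{k+1}-e_k)$, and $\theta<\|b-a\|\le\sqrt d$. By (1),

$$0<\|v_{k+1}-v_k\|\le\frac{\|b-a\|+\theta}{M}\le r(n). \tag{2}$$

*Collisions.* At fraction $\lambda$ of the step from $v_k$ to $v_{k+1}$, compare the team with the configuration at fraction $(k+\lambda)/M$ of the leg. Each robot is displaced from it by $(1-\lambda)e_k+\lambda e_{k+1}$, which has norm at most $\theta$. By $(*)$, the motion stays in $\mathbb C^f$. Together with (2), this shows that every step is a valid edge of $\hat{\mathbb G}$ on which all robots move.

*Cost.* By (2), a robot travels at most $\|b-a\|+\theta$ on a leg. The total is at most $|\Pi|+LR\theta\le(1+\epsilon)c^*$. ∎

### B. Asymptotic Optimality of dRRT\*

Let $\Sigma^{(n,m)}$ be the output of dRRT\* after $m$ iterations, with infinite cost if no path has been found.

**Theorem 2.** *Suppose that $n\,r(n)^d\to\infty$, as holds when $r(n)\ge r^*(n)$, and that the planner satisfies (E). Then for every $\epsilon>0$,*

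$$\lim_{n\to\infty}\ \lim_{m\to\infty}\ \Pr\big[\,|\Sigma^{(n,m)}|\le(1+\epsilon)c^*\,\big]=1 .$$

*Proof.* Fix $n$. Almost surely, no three vertices of any $\mathbb G_i$ are collinear. So whenever the path of Theorem 1 exists, Lemma 2 in the Appendix shows that the planner almost surely matches or beats its cost after finitely many iterations. The events in the display increase with $m$. The inner limit is therefore at least the probability that this path exists, which tends to $1$. ∎

This is Theorem 2 of [1]. The limit is written there as $n,m\to\infty$, and its proof also lets $m$ grow first. The order matters: in $m$ iterations no robot gets farther than $m\,r(n)$ from its start, so the statement fails if $m\,r(n)\to0$.

## V. Discussion

The radius condition in Theorem 1 is necessary. Suppose that $n\,r(n)^d\le C$ along a subsequence, and take a robot with $s_i\ne t_i$. Write $\mu=\operatorname{vol}(\mathbb C_i^f)$. Along the subsequence, $t_i$ is eventually farther than $r(n)$ from $s_i$. The probability that no sample lies within $r(n)$ of $s_i$ is at least $(1-\zeta_dC/(\mu n))^n\to e^{-\zeta_dC/\mu}>0$. In that event the robot cannot leave its start, so $\hat{\mathbb G}$ is not AO.

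The drift is also what lets the proof reach $r^*(n)$ in every dimension. In an obstacle-free cube, a ball of radius $r^*(n)$ is empty with probability $n^{-\alpha+o(1)}$, where $\alpha=\zeta_d(2+2\eta)^d/d$. For fixed $\eta$ and large $d$ one has $\alpha<1/d$. A chain of about $1/r^*(n)$ such balls along a path then has a diverging expected number of empty members. A union bound over one fixed chain would thus not prove the theorem as stated.

## References

[1] A. Dobson, K. Solovey, R. Shome, D. Halperin, and K. E. Bekris. Scalable asymptotically-optimal multi-robot motion planning. arXiv:1706.09932, 2017.

[2] L. E. Kavraki, P. Švestka, J.-C. Latombe, and M. H. Overmars. Probabilistic roadmaps for path planning in high-dimensional configuration spaces. *IEEE Trans. Robot. Autom.*, 12(4), 1996.

[3] S. Karaman and E. Frazzoli. Sampling-based algorithms for optimal motion planning. *Int. J. Robot. Res.*, 30(7):846–894, 2011.

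[4] L. Janson, E. Schmerling, A. Clark, and M. Pavone. Fast marching tree: a fast marching sampling-based method for optimal motion planning in many dimensions. *Int. J. Robot. Res.*, 34(7), 2015.

[5] P. Švestka and M. H. Overmars. Coordinated path planning for multiple robots. *Robot. Auton. Syst.*, 23, 1998.

[6] K. Solovey, O. Salzman, and D. Halperin. Finding a needle in an exponential haystack: discrete RRT for exploration of implicit roadmaps in multi-robot motion planning. *Int. J. Robot. Res.*, 35(5):501–513, 2016.

[7] R. Shome, K. Solovey, A. Dobson, D. Halperin, and K. E. Bekris. dRRT\*: scalable and informed asymptotically-optimal multi-robot motion planning. *Auton. Robots*, 44:443–467, 2020.

[8] D. Dayan, K. Solovey, M. Pavone, and D. Halperin. Near-optimal multi-robot motion planning with finite sampling. arXiv:2011.08944, 2020.

[9] C. H. Huang, R. Xing, B. Plancher, and Z. Kingston. MR. POP: multi-robot parallel optimizing planner for almost-surely asymptotically optimal planning. arXiv:2609.30644, 2026.

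[10] K. Solovey and M. Kleinbort. The critical radius in sampling-based motion planning. arXiv:1709.06290, 2017.

[11] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd, and M. Scheutzow. Lipschitz percolation. *Electron. Commun. Probab.*, 15:14–21, 2010.

## Appendix: Proof of Convergence

**Lemma 2.** *Fix roadmaps $\mathbb G_i$, none with three collinear vertices. Let $S=V_0,\dots,V_K=T$ be a path in $\hat{\mathbb G}$ on every edge of which every robot moves. Under (E), almost surely the tree eventually contains $T$ at a cost no greater than that of this path.*

*Proof.* Call $V_k$ *settled* once it is in the tree at a cost no greater than that of $V_0,\dots,V_k$. A settled vertex stays settled, and $V_0$ is settled at the start.

For $k<K$, let $Q=V_k+\lambda(V_{k+1}-V_k)$, with $\lambda>0$ so small that $V_k$ is the unique vertex of $\hat{\mathbb G}$ nearest to $Q$. For each robot, its edge from $V_k$ to $V_{k+1}$ makes angle zero with the direction to its component of $Q$. Its other edges make positive angles, by non-collinearity. These finitely many strict comparisons persist on a neighborhood $W_k$ of $Q$ in $\mathbb C$, which has positive volume.

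If $V_k$ is settled and $Q^{\rm rand}\in W_k$, then $V^{\rm near}=V_k$ and $V^{\rm new}=V_{k+1}$. Since $V_k$ is an eligible parent, step 3 settles $V_{k+1}$. By (E), infinitely many independent uniform samples are drawn, so almost surely each $W_k$ is hit infinitely often. By induction on $k$, the vertex $V_K=T$ is eventually settled. ∎
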